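\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prp}{Proposition}[section]
\numberwithin{equation}{section}

\newcommand{\la}{\lambda}
\newcommand{\ep}{\varepsilon}
\newcommand{\bla}{\bm{\lambda}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\lah}{\hat{\lambda}}
\newcommand{\blah}{\widehat{\bm{\lambda}}}
\newcommand{\X}{\bm{X}}
\newcommand{\Y}{\bm{Y}}
\newcommand{\Z}{\bm{Z}}
\newcommand{\W}{\bm{W}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\br}{\bm{r}}
\newcommand{\one}{\bm{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newenvironment{pf}[1]{\par\bigskip\noindent{\bf Proof#1.}\ \ }{\hfill$\Box$\par}

\begin{document}
\title{Limits of Aggregated Side Information\\ in Minimax Estimation of Poisson Means}
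\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how far aggregated counts can lower the minimax risk for $m$ unrestricted positive Poisson means under the standardized squared error loss.
Each mean has one direct count, and there are independent counts for sums of two or more means.
One count for the grand total is known to lower the minimax risk from $m$ to $m-1/2$.
We show that if every aggregate has at least $k$ cells, $2\le k\le m$, then the infimum of the minimax risk over all choices of aggregates and exposures is exactly $\max\{k-1,m/e\}$.
When the aggregates are the edges of a graph, we find the large-exposure limit explicitly.
For $K$ aggregates with unrestricted exposures, the infimum is a piecewise linear function of $K$ with slopes $-1$, $-(1-2/e)$, and $0$, up to an error less than one.
The joint dependence on $K$ and $k$ is determined up to $O(mk^{-1}\log k)$, and to this accuracy unit exposures suffice.
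\end{abstract}

\section{Introduction}
\label{sec:introduction}
When $m$ Poisson means are estimated from independent counts under the standardized squared error loss, the vector of counts is minimax with constant risk $m$.
For $m\ge2$, it is dominated by the estimator of Clevenson and Zidek (1975), and many further improvements are available (e.g., Tsui and Press 1982; Ghosh, Hwang and Tsui 1983; Stoltenberg and Hjort 2019).
Lowering the maximum risk itself requires more information.
Johnstone and MacGibbon (1992) studied how much is gained by knowing that the means lie in a bounded domain.

Aggregated data are another source of information.
For contingency tables, they have been used by Albert (1985) and Gibbons and Greenberg (1994), among others, and Hamura (2022) obtained domination results for a multinomial model.
The work closest to ours is Hamura (2021), where $X_i\sim{\rm Po}(\la_i)$, $i=1,\dots,m$, are supplemented by an independent count $Y\sim{\rm Po}(\la_1+\dots+\la_m)$.
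He proved that the minimax risk is then $m-1/2$ and found, for $m\ge2$, an admissible minimax estimator.
He also treated several disjoint aggregates and, under entropy loss, hierarchies of aggregates.
For these larger models his results are comparisons between particular estimators.
This leaves open how far the minimax risk can be reduced by further aggregates.

We answer this question, allowing the aggregates to overlap and to have arbitrary exposures.
Suitable overlapping aggregates identify all the means and measure them as precisely as we like.
Nevertheless, the minimax risk never falls below $m/e$.
The constant is sharp: if each aggregate must contain at least $k$ cells, $2\le k\le m$, then the infimum of the minimax risk is
\[
\max\{k-1,\ m/e\}.
\]
By contrast, nested aggregates of that size, such as those in a hierarchy, cannot give less than $m-m/k$.

We then ask how many aggregates are needed.
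With unrestricted exposures and $k=2$, each of the first $m/2$ aggregates is worth one unit of risk, each of the next $m/2$ is worth $1-2/e$, and further ones are worth nothing, up to a total rounding error less than one.
Disjoint pairs and triangles of pairs attain this, and larger aggregates cannot do better.
We also compute the large-exposure limit for every family of pairs.
For large $k$ the cost is exponential.
If $k\to\infty$ and $k/m\to0$, then with about $me^{ck}$ aggregates, $c\ge0$, the best minimax risk is asymptotic to $me^{-\min\{c,1\}}$, whether the exposures are arbitrary or all equal to one.
We know of no earlier published minimax values for overlapping aggregates under this loss.

The lower bounds start from the fact that an estimator with bounded risk must vanish when the direct count is zero.
This is familiar in the absence of side information; see Johnstone and MacGibbon (1992) and, for Bayes estimators, Section 3.1 of Stoltenberg and Hjort (2019).
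We combine it with a second obstruction, namely that one very large mean masks the other cells of an aggregate.
The main work is to show that, in the problems above, these two obstructions account for the whole risk.
This requires estimators whose risk is controlled uniformly over means of widely different orders of magnitude.

Section \ref{sec:results} gives general bounds and the infimum displayed above.
Section \ref{sec:extensions} treats families of pairs and a given number of aggregates, and Section \ref{sec:large} treats large aggregates.
The Appendix contains the proofs and two complementary propositions.

\section{Basic Results}
\label{sec:results}
\subsection{The problem}
Let $m\ge2$, and call the elements of $[m]=\{1,\dots,m\}$ cells.
For $A\subset[m]$, write $\la_A=\sum_{i\in A}\la_i$ and $X_A=\sum_{i\in A}X_i$, and let $\one_A$ be the indicator vector of $A$.
An \emph{aggregate} is a subset of $[m]$ with at least two elements.
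Let $\cA=(A_1,\dots,A_K)$ be a family of aggregates, with repetitions allowed, and let $\br=(r_1,\dots,r_K)\in(0,\infty)^K$ be known exposures.
The observations are the independent variables
\[
X_i\sim{\rm Po}(\la_i),\quad i=1,\dots,m,\qquad Y_j\sim{\rm Po}(r_j\la_{A_j}),\quad j=1,\dots,K,
\]
where $\bla\in(0,\infty)^m$ is unknown.
The loss is
\[
L(\bm d,\bla)=\sum_{i=1}^m\frac{(d_i-\la_i)^2}{\la_i},\qquad \bm d\in\mathbb R^m,
\]
and we put
\[
R(\cA,\br)=\inf_{\blah}\sup_{\bla\in(0,\infty)^m}E_{\bla}[L(\blah(\X,\Y),\bla)],\qquad
R_\infty(\cA)=\inf_{\br}R(\cA,\br).
\]
Because the loss is convex, a randomized estimator can be replaced by its conditional mean given the data, and so we use randomization freely.
Thinning $Y_j$ shows that $R(\cA,\br)$ is nonincreasing in each $r_j$.
Hence $R_\infty(\cA)$ is the limit of the minimax risk as all exposures tend to infinity.
The basic model of Hamura (2021) is the case $K=1$, $A_1=[m]$, $r_1=1$.

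\subsection{A lower bound}
Call a partition $(T,F,B)$ of $[m]$ into three possibly empty sets \emph{feasible} if every aggregate in $\cA$ that meets $F$ also meets $T$.
Let
\[
\psi(\cA)=\max\Big\{|F|+\frac{|B|}{e}:\ (T,F,B)\text{ is feasible}\Big\}.
\]

\begin{lem}
\label{lem:lower}
Let $\cA$ and $\br$ be arbitrary.
\begin{itemize}
\item[{\rm(i)}]
If $\blah$ has bounded risk, then $E_{\bla}[(\lah_i-\la_i)^2/\la_i]\ge\la_ie^{-\la_i}$ for all $i$ and $\bla$.
\item[{\rm(ii)}]
We have $R(\cA,\br)\ge\psi(\cA)$.
\end{itemize}
\end{lem}

In part (ii), the means in $B$ are set equal to one.
Those in $T$ are sent to infinity, which makes the aggregates uninformative about $F$.

\subsection{Upper bounds}
For a single aggregate, we use a variant of the estimators of Clevenson and Zidek (1975) and Hamura (2021).

\begin{lem}
\label{lem:single}
Let $|A|=n\ge2$ and $w,r>0$.
Suppose that $X_i'\sim{\rm Po}(w\la_i)$, $i\in A$, and $Y\sim{\rm Po}(r\la_A)$ are independent.
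Then the estimator
\begin{equation}
\lah_i=\frac Yr\,\frac{X_i'}{X_A'+n-1},\qquad i\in A, \label{eq:single}
\end{equation}
satisfies $\sum_{i\in A}E_{\bla}[(\lah_i-\la_i)^2/\la_i]\le(n-1)/w+1/r$.
\end{lem}

With overlapping aggregates, some means can be recovered by solving linear equations.
An equation is useful for a cell only if it involves no mean of much larger order.
We therefore spend a small part of $\X$ on sorting the cells into layers of increasing magnitude.

Let $\cP=(P_0,P_1,\dots,P_D)$, $D\ge0$, be an ordered partition of $[m]$ in which only $P_0$ may be empty.
Write $S_d=P_0\cup\dots\cup P_d$ and $S_{-1}=\emptyset$.
A cell $i\in P_d$ is \emph{resolved} if there are real numbers $c_j$ such that
\begin{equation}
\one_{\{i\}}=\sum_{j:\,A_j\subset S_d}c_j\one_{A_j\cap P_d}. \label{eq:resolved}
\end{equation}
Let $U$ be the set of unresolved cells, and let $\nu(U)$ be the largest number of pairwise disjoint members of $\cA$ contained in $U$.
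Define
\[
\phi(\cP)=\frac{|P_0\setminus U|}{e}+|U|-\nu(U).
\]

\begin{lem}
\label{lem:upper}
For every $\cA$, we have $R_\infty(\cA)\le\max_{\cP}\phi(\cP)$.
\end{lem}

\subsection{The smallest minimax risk}
The two bounds agree when all aggregates of a given size are observed.

\begin{thm}
\label{thm:floor}
Suppose that $2\le k\le m$.
\begin{itemize}
\item[{\rm(i)}]
If every member of $\cA$ has at least $k$ cells, then $R(\cA,\br)\ge\max\{k-1,m/e\}$ for all $\br$.
\item[{\rm(ii)}]
If $\cA$ consists of all $k$-element subsets of $[m]$, then $R_\infty(\cA)=\max\{k-1,m/e\}$.
\end{itemize}
\end{thm}

An integer exposure can be obtained by repeating an aggregate.
Thus the infimum is the same if, as in Hamura (2021), all exposures equal one.

For an example, take the three pairs of $m=3$ cells with common exposure $r$.
At $\bla=(1,1,1)$, the unbiased linear estimator based on $\Y$ has risk $9/(2r)$.
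By Lemma \ref{lem:lower}, every estimator with bounded risk, and in particular every estimator dominating $\X$, has risk at least $3/e$ at that point.
Theorem \ref{thm:floor} shows that for large $r$ the risk can be kept close to or below $3/e$ on the whole parameter space.

\section{Extensions}
\label{sec:extensions}
\subsection{Arbitrary families of pairs}
Suppose that all aggregates have two cells, so that they are the edges of a graph $G$ on $[m]$.
A set $I\subset[m]$, possibly empty, is independent if it contains no edge.
Let $N(I)$ be the set of cells adjacent to some cell of $I$.

\begin{thm}
\label{thm:graph}
If $\cA$ is the family of edges of $G$, then
\[
R_\infty(\cA)=\max_{I\ {\rm independent}}\Big\{|I|+\frac{m-|I|-|N(I)|}{e}\Big\}.
\]
In particular, $R_\infty(\cA)=m/e$ if and only if $|N(I)|\ge(e-1)|I|$ for every independent set $I$.
\end{thm}

The formula is additive over connected components.
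An isolated cell and a single edge each contribute $1$, and a complete graph on $n\ge3$ cells contributes $n/e$.
Identifiability from $\Y$ is not enough to reach $m/e$.
For instance, the cycle of length five identifies $\bla$, but its value is $2>5/e$.

\subsection{A given number of aggregates}
Let $R^*(m,K)$ be the infimum of $R(\cA,\br)$ over all families of at most $K$ aggregates, of any sizes from $2$ to $m$, and over all exposures.
To bound it from below we need the following combinatorial inequality.

\begin{lem}
\label{lem:comb}
Every family $\cA$ of $K$ aggregates satisfies $\psi(\cA)\ge m/e+(1-2/e)(m-K)$.
\end{lem}

\begin{thm}
\label{thm:number}
Let $m\ge2$ and $K\ge0$, and let
\[
\rho(m,K)=\begin{cases}
m-K, & 0\le K\le m/2,\\
m/e+(1-2/e)(m-K), & m/2\le K\le m,\\
m/e, & K\ge m.
\end{cases}
\]
\begin{itemize}
\item[{\rm(i)}]
We have $\rho(m,K)\le R^*(m,K)\le\rho(m,K)+1-1/e$.
\item[{\rm(ii)}]
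The equality $R^*(m,K)=\rho(m,K)$ holds in each of the following cases: $K\le m/2$; $m/2\le K\le m$ and $2K-m$ is divisible by $3$; $m\ge3$ and $K\ge m+5$.
\end{itemize}
\end{thm}

In the second case of part (ii), an optimal family consists of $m-K$ pairs and $(2K-m)/3$ triangles of pairs on disjoint sets of cells.

\section{Large Aggregates}
\label{sec:large}
We finally restrict the number and the size of the aggregates at the same time.
For $2\le k\le m$ and $K\ge0$, let
\[
s^*=\max\Big\{s\in\{0,1,\dots,m\}:\ K\binom sk\le m\binom mk\Big\}.
\]

\begin{thm}
\label{thm:large}
Suppose that $2\le k\le m$ and $K\ge0$.
\begin{itemize}
\item[{\rm(i)}]
If $\cA$ has at most $K$ members, each with at least $k$ cells, then for all $\br$,
\[
R(\cA,\br)\ge\max\Big\{\frac me,\ s^*-\frac{2+\log k}{k}\,m\Big\}.
\]
\item[{\rm(ii)}]
There is a family $\cA$ with at most $K$ members, counted with repetition, each with $k$ or $k+1$ cells, such that
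\[
R(\cA,(1,\dots,1))\le\max\Big\{\frac me,\ s^*\Big\}+\frac{140+16\log k}{k}\,m.
\]
\end{itemize}
\end{thm}

The constants have not been optimized, and part (ii) is informative only for large $k$.
For $k\le s\le m$, the ratio $\binom sk/\binom mk$ lies between $\{(s-k)/m\}^k$ and $(s/m)^k$.
Hence $|s^*-m(m/K)^{1/k}|\le k$ when $K\ge m$.
It follows that if $K\ge m$, $k\to\infty$, $k/m\to0$, and $k^{-1}\log(K/m)\to c\in[0,\infty]$, then
\[
\frac1m\inf_{\cA,\br}R(\cA,\br)\to e^{-\min\{c,1\}},
\]
where $\cA$ ranges over the families in part (i).
The limit is unchanged if all exposures are required to be one.
Thus, for large aggregates, unlimited precision gives no first-order advantage.

\section{Appendix}
\subsection{Proofs}
We use the identity $\mu E[f(X)]=E[Xf(X-1)]$ for $X\sim{\rm Po}(\mu)$ and $f\ge0$ (Hudson 1978), and its consequence $E[1/(X+1)]\le1/\mu$.

\begin{pf}{ of Lemma \ref{lem:lower}}
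Let $\blah$ have maximum risk $\bar R<\infty$.
For part (i), fix a sample point $(\x,\y)$ with $x_i=0$.
Put $\la_l=1$ for $l\ne i$ and let $\la_i\to0$.
Every aggregate contains a cell other than $i$, so the probability $p(\x,\y|\bla)$ has a positive limit.
Since
\[
p(\x,\y|\bla)\frac{\{\lah_i(\x,\y)-\la_i\}^2}{\la_i}\le\bar R,
\]
we must have $\lah_i(\x,\y)=0$.
Hence, for every $\bla$, the $i$th term of the loss equals $\la_i$ on the event $X_i=0$, which has probability $e^{-\la_i}$.

For part (ii), let $(T,F,B)$ be feasible.
For $\bth\in(0,\infty)^F$ and $u\in\mathbb N$, let $\bla$ equal $u$ on $T$, $\bth$ on $F$, and $1$ on $B$.
By part (i),
\begin{equation}
\sum_{i\in F}E_{\bla}\Big[\frac{(\lah_i-\theta_i)^2}{\theta_i}\Big]\le\bar R-\frac{|B|}{e}. \label{eq:lower1}
\end{equation}
This suffices if $F$ is empty.
Otherwise, write $\X^F=(X_i)_{i\in F}$, let $\W$ consist of all the other observations, and let $Q_{\bth,u}$ be the law of $\W$.
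The only components of $\W$ whose laws depend on $\bth$ are the $Y_j$ with $A_j\cap F\neq\emptyset$.
By feasibility, their means are at least $r_ju$.
The Kullback--Leibler divergence satisfies ${\rm KL}({\rm Po}(a)\|{\rm Po}(b))\le(a-b)^2/b$.
So, with $\bth_0=(1,\dots,1)$,
\[
{\rm KL}(Q_{\bth,u}\|Q_{\bth_0,u})\le\frac1u\Big(\sum_{i\in F}|\theta_i-1|\Big)^2\sum_{j=1}^Kr_j .
\]
The total variation distance between the two laws therefore tends to zero as $u\to\infty$.

By compactness and a diagonal argument, there is a sequence $u\to\infty$ along which, for every $\x\in\mathbb N_0^F$, the law of $(\lah_i(\x,\W))_{i\in F}$ under $Q_{\bth_0,u}$ converges weakly to a probability measure $\kappa_{\x}$ on $[-\infty,\infty]^F$.
By the preceding paragraph, the limit under $Q_{\bth,u}$ is the same for every $\bth$.
The loss, extended by $+\infty$ at infinite arguments, is nonnegative and lower semicontinuous.
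Since $\X^F$ and $\W$ are independent, (\ref{eq:lower1}), the portmanteau theorem, and Fatou's lemma give
\[
\sum_{\x\in\mathbb N_0^F}P_{\bth}(\X^F=\x)\int\sum_{i\in F}\frac{(z_i-\theta_i)^2}{\theta_i}\,\kappa_{\x}(d\bm z)\le\bar R-\frac{|B|}e
\qquad\text{for all }\bth .
\]
Thus each $\kappa_{\x}$ is concentrated on $\mathbb R^F$, and the left-hand side is the risk of a randomized estimator based on $\X^F$ alone.
In that problem, independent exponential priors with rate $\beta$ have Bayes risk $|F|/(1+\beta)$.
Letting $\beta\to0$ gives $\bar R\ge|F|+|B|/e$.
\end{pf}

\begin{pf}{ of Lemma \ref{lem:single}}
Let $g=E[X_A'/(X_A'+n-1)]\le1$.
Two applications of Hudson's identity give
\[
\sum_{i\in A}\frac1{\la_i}E\Big[\frac{(X_i')^2}{(X_A'+n-1)^2}\Big]
=w\sum_{i\in A}E\Big[\frac{X_i'+1}{(X_A'+n)^2}\Big]
=wE\Big[\frac1{X_A'+n}\Big]=\frac g{\la_A}.
\]
Since $E[(Y/r)^2]=\la_A^2+\la_A/r$, the risk equals
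\[
(\la_A+1/r)g-2\la_Ag+\la_A=\la_A(1-g)+g/r.
\]
Because $n\ge2$, we have $1-g\le(n-1)E[1/(X_A'+1)]\le(n-1)/(w\la_A)$.
\end{pf}

\bigskip
The proofs of Lemma \ref{lem:upper} and Theorem \ref{thm:large} use the standard splitting of a Poisson variable.
Let $0<\ep\le1/2$ and $w=1-\ep$.
Given the data, draw $Z_i\sim{\rm Bin}(X_i,\ep)$ independently, and put
\[
X_i'=X_i-Z_i,\qquad t_i=Z_i+1,\qquad b_i=\la_ie^{-w\la_i}.
\]
Then all the variables $Z_i\sim{\rm Po}(\ep\la_i)$, $X_i'\sim{\rm Po}(w\la_i)$, and $Y_j$ are independent.
The \emph{conditional risk} of $\lah_i$ means $E_{\bla}[(\lah_i-\la_i)^2/\la_i\,|\,\Z]$.
For $\lah_i=X_i'/w$, it equals $1/w$.

\begin{lem}
\label{lem:split}
The following hold for all $\bla$ and $i$.
\begin{itemize}
\item[{\rm(i)}]
$E[t_i]\le1+\la_i$, $E[\la_i/t_i]\le1/\ep$, $b_i\le1/(ew)$, and $E[b_i1(Z_i\ge1)]\le3\ep$.
\item[{\rm(ii)}]
$E[\max_{l\in J}\la_l/t_l]\le(8/\ep)\log(3|J|)$ for every nonempty $J\subset[m]$.
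\item[{\rm(iii)}]
Suppose that, given $\Z$, a variable $V$ is independent of $X_i'$ and has mean $\la_i$ and variance $v$.
Then $1(X_i'\ge1)V$ has conditional risk at most $b_i+2v/(1+\la_i)$.
\end{itemize}
\end{lem}

\begin{pf}{}
The first three bounds in part (i) are immediate, and the fourth follows from $b_iP(Z_i\ge1)\le\ep\la_i^2e^{-\la_i/2}\le16\ep/e^2$.
For part (ii), let $\mu=\ep\la_l$.
The Chernoff bound $P(Z_l\le\mu/2)\le e^{-\mu/8}$ gives
\[
E[e^{\mu/(8t_l)}]\le e^{1/4}+e^{\mu/8}P(Z_l\le\mu/2)<3.
\]
Hence $E[\exp\{(\ep/8)\max_{l\in J}\la_l/t_l\}]\le3|J|$, and Jensen's inequality applies.
In part (iii), the conditional risk equals $b_i+v(1-e^{-w\la_i})/\la_i$, and $(1-e^{-w\la_i})/\la_i\le\min\{1,1/\la_i\}\le2/(1+\la_i)$.
\end{pf}

\begin{pf}{ of Lemma \ref{lem:upper}}
Let all exposures equal $r$, and fix $M>1$.
For each of the finitely many partitions $\cP$, fix coefficients in (\ref{eq:resolved}) for every resolved cell, and fix $\nu(U)$ disjoint members of $\cA$ contained in $U$.

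Arrange $t_1,\dots,t_m$ in nondecreasing order and put an extra term $1$ at the beginning.
Cut the sequence wherever the ratio of a term to its predecessor exceeds $M$.
Let $P_0$ be the set of cells in the piece containing the extra term, and let $P_1,\dots,P_D$ be the later pieces.
This partition is a function of $\Z$.
Every $i\notin P_0$ has $Z_i\ge1$, and for $i\in P_d$,
\begin{equation}
t_l\le M^mt_i\quad(l\in S_d),\qquad t_l\le t_i/M\quad(l\in S_{d-1}). \label{eq:gaps}
\end{equation}

On each of the chosen aggregates in $U$, use (\ref{eq:single}).
For the other cells of $U$, use $X_i'/w$.
By Lemma \ref{lem:single}, the conditional risks over $U$ add up to at most $\{|U|-\nu(U)\}/w+m/r$.

For a resolved cell $i\in P_d$, use $\lah_i=1(X_i'\ge1)V_i$, where
\[
V_i=\sum_{j:\,A_j\subset S_d}c_j\Big(\frac{Y_j}r-\frac{X'_{A_j\setminus P_d}}{w}\Big).
\]
Given $\Z$, the variable $V_i$ is independent of $X_i'$ and has mean $\la_i$ by (\ref{eq:resolved}).
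Its conditional variance is at most $C(\la_{S_d}/r+\la_{S_{d-1}})$, where $C$ depends only on $m$ and $\cA$ because $w\ge1/2$.
By (\ref{eq:gaps}), this is at most
\[
v_i=C\Big\{\frac{\la_i}r+\Big(\frac{M^m}r+\frac1M\Big)t_i\sum_{l\ne i}\frac{\la_l}{t_l}\Big\}.
\]
We define $v_i$ by this formula whether or not $i$ is resolved.
By Lemma \ref{lem:split}, the sum of all conditional risks is at most
\[
\frac{\phi(\cP)}w+\frac mr+\sum_{i=1}^mb_i1(Z_i\ge1)+\sum_{i=1}^m\frac{2v_i}{1+\la_i}.
\]
Taking expectations and using the independence of $t_1,\dots,t_m$, we obtain, for all $\bla$,
\[
E_{\bla}[L(\blah,\bla)]\le\frac{\max_{\cP}\phi(\cP)}{1-\ep}+\frac mr+3m\ep+2Cm\Big\{\frac1r+\frac m\ep\Big(\frac{M^m}r+\frac1M\Big)\Big\}.
\]
Let $r\to\infty$, then $M\to\infty$, and then $\ep\to0$.
\end{pf}

\begin{pf}{ of Theorem \ref{thm:floor}}
The partition with $B=[m]$ is always feasible.
If all aggregates have at least $k$ cells, so is any partition with $|F|=k-1$ and $T=[m]\setminus F$.
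Part (i) now follows from Lemma \ref{lem:lower}.

For part (ii), fix $\cP$ and let $d$ be the first index with $|S_d|\ge k$.
A cell $i$ in a later layer is resolved by the aggregate consisting of $i$ and $k-1$ cells of $S_d$.
The cells of $S_{d-1}$ are unresolved, since $S_{d-1}$ contains no aggregate.

Suppose that $|S_d|=k$, so that $S_d$ is the only aggregate contained in $S_d$.
If $|P_d|\ge2$, then $U=S_d$ and $\nu(U)=1$.
If $|P_d|=1$, then $d\ge1$ and $U=S_{d-1}$.
In both cases $P_0\subset U$ and $\phi(\cP)=k-1$.

Suppose instead that $|S_d|>k$.
For $i\in P_d$, choose $J\subset S_d$ with $i\in J$ and $|J|=k+1$.
Restricting the identity
\[
\one_{\{i\}}=\frac1k\sum_{l\in J}\one_{J\setminus\{l\}}-\one_{J\setminus\{i\}}
\]
to $P_d$ shows that $i$ is resolved.
Thus $U=S_{d-1}$.
We get $\phi(\cP)=|P_0|/e\le m/e$ if $d=0$, and $\phi(\cP)=|S_{d-1}|\le k-1$ if $d\ge1$.
Lemma \ref{lem:upper} and part (i) give the result.
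\end{pf}

\begin{pf}{ of Theorem \ref{thm:graph}}
For an independent set $I$, the partition with $F=I$ and $T=N(I)$ is feasible.
Lemma \ref{lem:lower} gives the lower bound.

For the upper bound, fix $\cP$ and consider a connected component $H$ of the subgraph induced by a layer $P_d$.
If one cell of $H$ is resolved, then all are, because $\one_{\{l\}}=\one_{\{i,l\}}-\one_{\{i\}}$ along an edge.
A cell of $H$ with a neighbor in $S_{d-1}$ is resolved by that edge.
A cell $i$ on an odd cycle of $H$ is also resolved, since the alternating sum of the edge indicators around the cycle, starting at $i$, is $2\one_{\{i\}}$.
In the remaining case, $H$ is bipartite and has no neighbor in $S_{d-1}$.
The vector equal to $1$ and $-1$ on the two sides of $H$ and to $0$ elsewhere is then orthogonal to every term on the right of (\ref{eq:resolved}).
So no cell of $H$ is resolved.

Thus $U$ is the union, over all layers, of the components of this last kind.
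Such a component has no edge to the rest of its own layer or to a lower layer.
Therefore no edge joins two of them, and no edge joins $U$ to $P_0\setminus U$.
In particular, the subgraph induced by $U$ is bipartite.
K\H{o}nig's theorem states that, in a bipartite graph, a smallest set of vertices meeting all edges has the size of a largest matching (see Lov\'asz and Plummer 1986).
Hence $U$ contains an independent set $I$ with $|I|=|U|-\nu(U)$.
Since $P_0\setminus U$ is disjoint from $I\cup N(I)$,
\[
\phi(\cP)\le|I|+\frac{m-|I|-|N(I)|}e ,
\]
and Lemma \ref{lem:upper} applies.
The last assertion of the theorem follows by comparing each $I$ with the empty set.
\end{pf}

\begin{pf}{ of Lemma \ref{lem:comb}}
We use induction by vertex deletion, as is usual for linear bounds on transversal numbers (e.g., Chv\'atal and McDiarmid 1992).
Regard the cells and aggregates as the vertices and edges of a hypergraph $H$, now allowing $m=1$.
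The degree of a vertex counts edges with repetition.
Let $\gamma=1-2/e$, so that $\gamma<1/e<2\gamma$, and define
\[
\sigma(H)=\psi(H)-m/e-\gamma(m-K).
\]
This quantity is additive over connected components.
It equals $1/e$ for an isolated vertex.
It equals $0$ for a \emph{single pair}, by which we mean two vertices with one edge.

Let $H-v$ be obtained by deleting a vertex $v$ and all edges containing it.
Adding $v$ to $T$ turns a feasible partition for $H-v$ into one for $H$.
Hence $\psi(H)\ge\psi(H-v)$, that is,
\begin{equation}
\sigma(H)\ge\sigma(H-v)+\gamma(\deg v-1)-1/e. \label{eq:delete}
\end{equation}
We prove the following two statements together by induction on $m$.
\begin{itemize}
\item[(a)] $\sigma(H)\ge0$.
\item[(b)] If $H$ is connected, has a vertex of degree at most one, and is not a single pair, then $\sigma(H)\ge\gamma$.
\end{itemize}
Both hold for $m=1$.
By additivity, we may assume that $H$ is connected and $m\ge2$.

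For (b), let $z$ have degree one and let $A$ be its edge.
If all vertices of $A$ have degree one, then $A$ is the only edge and $m\ge3$.
In that case $\psi(H)\ge m-1$, and so $\sigma(H)\ge(m-2)/e>\gamma$.
Otherwise, choose $v\in A$ with $\deg v\ge2$.
As $z$ is isolated in $H-v$, the induction hypothesis gives $\sigma(H-v)\ge1/e$.
Then (\ref{eq:delete}) gives $\sigma(H)\ge\gamma$.

For (a), it remains to treat the case where all degrees are at least two.
If some degree is at least three, (\ref{eq:delete}) gives $\sigma(H)\ge2\gamma-1/e>0$.
So let all degrees equal two, and choose any vertex $v$.
By connectedness, each component of $H-v$ has a vertex that shared an edge with $v$, and that vertex now has degree at most one.
If some component is not a single pair, then $\sigma(H-v)\ge\gamma$ by the induction hypothesis, and again $\sigma(H)\ge2\gamma-1/e$.

We are left with the case where $H-v$ consists of $q\ge1$ single pairs.
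Here $m=2q+1$ and $K=q+2$, so
\[
\sigma(H)=\psi(H)-(q-1+3/e).
\]
If $q=1$, this is nonnegative because $\psi(H)\ge m/e$.
Let $q\ge2$, and let $A$ and $A'$ be the edges through $v$.
The sets $A\setminus\{v\}$ and $A'\setminus\{v\}$ are nonempty and partition the other $2q$ vertices.
So we can choose one vertex from each of them, the two lying in different pairs.
Adding one vertex from every other pair gives a set $T$ of size $q$ that meets all edges.
Taking $F$ to be its complement yields $\psi(H)\ge q+1$, and therefore $\sigma(H)>0$.
\end{pf}

\begin{pf}{ of Theorem \ref{thm:number}}
Note that $\rho(m,K)$ is the maximum of the three expressions in its definition and is nonincreasing in $K$.
Choosing one cell from each aggregate for $T$ and putting all other cells in $F$ gives $\psi(\cA)\ge m-K$.
Together with $\psi(\cA)\ge m/e$ and Lemmas \ref{lem:lower} and \ref{lem:comb}, this proves $R^*(m,K)\ge\rho(m,K)$.

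The upper bounds follow by applying Theorem \ref{thm:graph} to disjoint unions of small graphs.
If $K\le m/2$, then $K$ edges and $m-2K$ isolated cells have value $m-K$.

If $m/2\le K\le m$, write $2K-m=3q+u$ with $u\in\{0,1,2\}$, and take $m-K$ single edges and $q$ triangles.
There are $u$ cells left over, which we join by an edge if $u=2$.
At most $K$ edges are used.
Since $\rho(m,K)=m-K+(3q+u)/e$, the value is $\rho(m,K)$ if $u=0$, and $\rho(m,K)+1-u/e$ otherwise.

For $K>m$, the graph just constructed for $K=m$ proves part (i).
Finally, if $m\ge3$, partition the cells into triangles and one complete graph on three, four, or five cells.
This uses at most $m+5$ edges and has value $m/e$.
\end{pf}

\begin{pf}{ of Theorem \ref{thm:large}}
For part (i), the bound $m/e$ is in Theorem \ref{thm:floor}.
For the other bound, we use the sampling and deletion argument of Spencer (1972).
Let $\eta=(\log k)/k$ and $s=\lfloor(1-\eta)s^*\rfloor$.
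Then
\[
\binom sk\le(1-\eta)^k\binom{s^*}k\le\frac1k\binom{s^*}k .
\]
A uniformly chosen set of $s$ cells contains a given member of $\cA$ with probability at most $\binom sk/\binom mk$.
Hence some set of $s$ cells contains at most $m/k$ members.
Removing one cell from each of them leaves a set $F$ that contains no member of $\cA$ and satisfies
\[
|F|\ge s^*-\eta m-1-m/k\ge s^*-(2+\log k)m/k.
\]
Apply Lemma \ref{lem:lower} with $T=[m]\setminus F$.

For part (ii), note that $s^*\ge k-1$, and now let
\[
s_0=\max\{s^*+1,\lceil m/e\rceil\}\ge k,\qquad \Delta=\lceil16m(\log k)/k\rceil,\qquad s=s_0+\Delta .
\]
Since $s\le\max\{m/e,s^*\}+(2+16\log k)m/k$, it is enough to achieve maximum risk at most $s+138m/k$.
If $s\ge m$, the estimator $\X$ does this.
So assume that $s<m$, and put $q=\binom sk/\binom mk$.
As $\Delta\le m$,
\[
\binom sk\Big/\binom{s_0}k\ge\Big(1+\frac\Delta m\Big)^k\ge e^{k\Delta/(2m)}\ge k^8\ge6k^5 .
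\]
Also $K\binom{s_0}k>m\binom mk$, by the definition of $s^*$.
Using in addition $\binom sk\ge(s/k)^k$, $\binom mk\le(em/k)^k$, and $s\ge m/e$, we get
\begin{equation}
Kq\ge6mk^5\qquad\text{and}\qquad q\ge e^{-2k}. \label{eq:q}
\end{equation}

First, we choose the aggregates.
Let $n=\lceil2k/q\rceil\le3k/q$.
Independently for each cell $i$, draw a list $\cL_i$ of $n$ independent uniform $k$-element subsets of $[m]\setminus\{i\}$.
Say that a set $S$ of $s+1$ cells \emph{misses} $i\in[m]$ if it contains no member of $\cL_i$.
For fixed $S$, these events are independent over $i$, and each has probability at most $(1-q)^n\le e^{-2k}$.
A union bound over $S$ and over the set of missed cells shows that some $S$ misses more than $m/k$ cells with probability at most $4^me^{-2m}<1$.
Fix lists for which every $S$ misses at most $m/k$ cells.

For each $i$ and $A\in\cL_i$, include $k^4$ copies of $A$ and $k^4$ copies of $A\cup\{i\}$, all with exposure one.
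By (\ref{eq:q}), this uses $2mnk^4\le6mk^5/q\le K$ aggregates.
Let $V_{i,A}$ be the average of the counts for $A\cup\{i\}$ minus the average of those for $A$.
It has mean $\la_i$ and variance $(\la_i+2\la_A)/k^4$.
Recovering a cell as the difference of two large totals is an old idea in disclosure control; see Denning, Denning and Schwartz (1979).

Next, we define the estimator.
Split $\X$ with $\ep=1/k$.
Call a cell $i$ \emph{served} if some $A\in\cL_i$ has $t_l\le t_i$ for all $l\in A$.
For a served cell, take the first such $A$ and use $\lah_i=1(X_i'\ge1)V_{i,A}$.
For the other cells, use $X_i'/w$.

Let $J_i$ be the union of the sets in $\cL_i$, and let $M_i=\max_{l\in J_i}\la_l/t_l$.
This variable is independent of $t_i$ because $i\notin J_i$.
By (\ref{eq:q}), we have $3|J_i|\le3kn\le9k^2e^{2k}\le e^{4k}$, so Lemma \ref{lem:split} gives $E[M_i]\le32k^2$.
The set chosen for a served cell satisfies $\la_A\le kt_iM_i$.
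Thus the conditional variance of $V_{i,A}$ is at most $v_i=(\la_i+2kt_iM_i)/k^4$, and
\begin{equation}
E\Big[\frac{2v_i}{1+\la_i}\Big]\le\frac{2+128k^3}{k^4}\le\frac{130}k. \label{eq:var}
\end{equation}
By Lemma \ref{lem:split}, the sum of the conditional risks is at most $\Sigma+\sum_{i=1}^m2v_i/(1+\la_i)$, where
\[
\Sigma=\sum_{i\ {\rm served}}b_i+\sum_{i\ {\rm not\ served}}\frac1w .
\]

Finally, we bound $\Sigma$.
Let $S$ consist of $s+1$ cells with the smallest values of $t_i$, breaking ties by index.
If $Z_l=0$ for all $l\in S$, then every cell not missed by $S$ is served, and
\[
\Sigma\le(m/e+m/k)/w\le(s+m/k)/w.
\]
Otherwise, every cell outside $S$ has $Z_i\ge1$, and it is served unless it is missed by $S$.
Each cell that lies in $S$ or is missed by $S$ contributes at most $1/w$.
So in both cases
\[
\Sigma\le\frac{s+1+m/k}{w}+\sum_{i=1}^mb_i1(Z_i\ge1).
\]
Since $1/w\le1+2/k$, $s+1+m/k\le3m/2$, and $1\le m/k$, the first term is at most $s+5m/k$.
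The second has expectation at most $3m/k$.
With (\ref{eq:var}), the risk is at most $s+138m/k$ for every $\bla$.
\end{pf}

\subsection{Additional results}
The first proposition gives the large-exposure limit for two common structures.
Part (i) covers disjoint strata and hierarchies, and it shows that they cannot reduce the minimax risk below $m-m/k$ when all aggregates have at least $k$ cells.

\begin{prp}
\label{prp:nested}
\hfill
\begin{itemize}
\item[{\rm(i)}]
Suppose that any two members of $\cA$ are disjoint or nested, and let $\nu$ be the number of distinct members that are minimal under inclusion.
Then $R_\infty(\cA)=m-\nu$.
\item[{\rm(ii)}]
Suppose that $\cA$ consists of the rows and columns of an $n_1\times n_2$ table, where $2\le n_1\le n_2$.
Then $R_\infty(\cA)=n_1n_2-n_2$.
\end{itemize}
\end{prp}

\begin{pf}{}
If $\cA$ has $\nu$ disjoint members, use (\ref{eq:single}) with $w=1$ on each of them and $X_i$ elsewhere.
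This gives $R_\infty(\cA)\le m-\nu$.
If some set of $\nu$ cells meets every member, Lemma \ref{lem:lower} gives the reverse inequality.
In part (i), take the minimal members and one cell from each.
In part (ii), take the $n_2$ columns and the cells $(\min\{j,n_1\},j)$, $j=1,\dots,n_2$.
\end{pf}

\bigskip
The term $m/e$ in Theorem \ref{thm:floor} is incurred at means equal to one, but it is caused by the need to control the risk near zero.
It disappears from the limit if a positive lower bound on the means is known.

\begin{prp}
\label{prp:away}
Let $2\le k\le m$ and $a>0$ be fixed, and let $\cA$ consist of all $k$-element subsets of $[m]$.
As all exposures tend to infinity, the limit of the minimax risk over $[a,\infty)^m$ is at most $k-1$.
\end{prp}

\begin{pf}{}
In the proof of Lemma \ref{lem:upper}, estimate each resolved cell by $V_i$ itself.
Its conditional risk is at most $v_i/\la_i\le(1+1/a)v_i/(1+\la_i)$, and the terms $b_i$ no longer occur.
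The same passage to the limit gives the bound $\max_{\cP}\{|U|-\nu(U)\}$.
By the proof of Theorem \ref{thm:floor}, this is at most $k-1$.
\end{pf}

\end{document}
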